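\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\CoP}{\mathcal{COP}}
\newcommand{\SDD}{\mathrm{SDD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Optimal convergence rates for graph-based inner approximations of the completely positive cone}
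\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gouveia, Pong and Saee associated a second-order cone inner approximation of the $n\times n$ completely positive cone with every graph embedded in the simplex. They proved that the resulting bounds converge on strictly feasible problems when the edges become dense, gave no rate, and raised the problem of finding the best graphs. In this paper, we show that the worst-case error of a graph on standard quadratic programs equals the square of its facial covering radius. The same quantity bounds the error on general completely positive programs, under a condition weaker than strict feasibility. We then determine the optimal radius for $t$ vertices and $N$ edges up to absolute constants, for all $t,N\ge n\ge3$. When $s=\min\{N,t^2\}$ is large, the optimal error is $\frac{\ee}{2\pi n}s^{-2/(n-2)}$ up to a factor $1+O(\log n/n)$. In particular, we obtain a uniform hierarchy with error $O(t^{-4/(n-2)})$, against $t^{-2/(n-1)}$ for the regular grid, and we show that no sequence of graphs has a better order of convergence.
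\end{abstract}

\section{Introduction}

Many hard quadratic and combinatorial problems can be rewritten as linear problems over the completely positive cone \cite{Bur09}. All the difficulty is then located in the cone, and one would like to know how large a tractable substitute for it has to be in order to reach a given accuracy.

We study this question for the completely positive program
\begin{equation}\label{P}
v_p:=\min\{\tr(CX):\ \tr(A_iX)=b_i,\ i=1,\dots,m,\ \ X\in\CP^n\},
\end{equation}
where $\CP^n$ is the conic hull of the matrices $xx^T$ with $x$ in the simplex $\Delta^n=\{x\in\R^n_+:\sum_i x_i=1\}$. Its dual is
\begin{equation}\label{D}
v_d:=\sup\Big\{b^Ty:\ C-\sum_{i=1}^my_iA_i\in\CoP^n\Big\},
\end{equation}
where $\CoP^n=(\CP^n)^*$ is the copositive cone. Inner approximations of $\CP^n$ give upper bounds on $v_p$.

The linear programming (LP) approximations of Bundfuss and D\"ur \cite{BD09} and Y\i ld\i r\i m \cite{Yil12} keep finitely many points $x$. For the grid with denominator $r$, the error in minimizing a quadratic form over $\Delta^n$ is $O(1/r)$ uniformly in $n$ \cite{BdK02}, and $O(1/r^2)$ for a fixed form \cite{dKLS15,dKLSV17}; see also \cite{BGY14} for the covering radius of this grid. In terms of the number $t$ of grid points, the latter rate is $t^{-2/(n-1)}$. Lasserre \cite{Las14} introduced semidefinite inner approximations. The closely related measure-based bounds on the simplex also converge as $O(1/r^2)$, using matrices of order about $r^{n-1}$ \cite{SL22}.

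Gouveia, Pong and Saee \cite{GPS} replaced points by segments. A graph embedded in $\Delta^n$ yields a second-order cone programming (SOCP) approximation with one $2\times2$ block per edge. Their main convergence result \cite[Theorem~5]{GPS} says that if \eqref{P} is strictly feasible, the graphs are nested, and the covering radius of their edges tends to zero, then the values converge to $v_p$, the solutions are eventually bounded, and their accumulation points are optimal. The theorem is qualitative. After proving it, the authors raise the problem of finding the graphs with the smallest covering radius. We are not aware of later work on this problem, or of a rate for their scheme better than the one inherited from the grid.

In this paper, we prove a sharp quantitative form of that theorem. The error is governed by a \emph{facial} covering radius $\rho$, for which every face of $\Delta^n$ must be covered from within. We show that the error is at most an explicit multiple of $\rho^2$, with no nestedness and with a weaker constraint qualification (Theorem~\ref{thm:error}). We then find the optimal values of both radii, for $t$ vertices and $N$ edges, up to constants that do not depend on $n$ (Theorem~\ref{thm:radii}). We also find the leading constants as $n\to\infty$, both for subexponential and for superexponential sizes. The outcome is a problem-independent hierarchy with error
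\[
O\big(t^{-4/(n-2)}\big)=O\big(N^{-2/(n-2)}\big).
\]
No sequence of graphs improves on this order, even if one allows the constant to depend on the instance (Theorem~\ref{thm:main}).

Several ingredients are borrowed. That rounding within a face produces a quadratic error is the mechanism behind \cite{dKLSV17}. Our constructions let one endpoint of an edge carry a coarse approximation and the other a correction, as in multistage vector quantization \cite{JG82}, and the sharp constant uses the coverings of Rogers \cite{Rog57,RZ97}. For graphs of at most exponential size, our bounds have the same shape as Sch\"utt's entropy estimates for point nets \cite{Sch84}, and we adapt the classical sampling and sparsity arguments \cite{Pis81,FR13}.

Section~\ref{sec:not} fixes the notation and assumptions. The two radii are introduced in Section~\ref{sec:radii}, and the error bound is proved in Section~\ref{sec:error}. Section~\ref{sec:graphs} treats the optimal graphs, and Section~\ref{sec:scheme} assembles them into a hierarchy.

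\subsection{Notation and blanket assumptions}\label{sec:not}

We write $\cS^n$ for the symmetric $n\times n$ matrices, $e_i$ for the unit vectors, $\one$ for the all-ones vector and $E=\one\one^T$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For nonempty $J\subseteq[n]:=\{1,\dots,n\}$, let $\Delta_J=\{x\in\Delta^n:\supp x\subseteq J\}$. To \emph{normalize} a nonzero $v\ge0$ is to divide it by $\one^Tv$. Floors of vectors are taken entrywise, logarithms are natural, and $\min\emptyset=\infty$. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $f\sim g$ if $f/g\to1$. By Stirling's formula, the volume $\omega_j$ of the unit ball $B^j\subseteq\R^j$ satisfies
\begin{equation}\label{ball}
\frac1{3\sqrt j}\Big(\frac{2\pi\ee}{j}\Big)^{j/2}\le\omega_j\le\Big(\frac{2\pi\ee}{j}\Big)^{j/2}.
\end{equation}
Throughout,
\[
n\ge3,\qquad d:=n-2,\qquad c_n:=\frac{\ee}{2\pi d}.
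\]
We adopt the blanket assumptions of \cite{GPS}:
\begin{enumerate}[{\bf A}1.]
\item Problem \eqref{P} has a feasible point.
\item The matrices $A_1,\dots,A_m$ are linearly independent.
\item $C-\sum_i\bar y_iA_i\in\operatorname{int}\CoP^n$ for some $\bar y$.
\end{enumerate}
We use the conic duality theorem in the following form: if the dual of a conic program is strictly feasible and bounded above, then the primal optimum is attained and the two values agree \cite{BTN01}. In particular, \eqref{P} has an optimal solution, which we denote by $X^*$.

\section{Two covering radii of an embedded graph}\label{sec:radii}

In this section, we identify the geometric quantity that controls the approximation. For a nonempty compact set $\Sigma\subseteq\Delta^n$, let
\[
\cK(\Sigma):=\operatorname{cone}\{vv^T:\ v\in\Sigma\}\subseteq\CP^n.
\]
This convex cone is closed, because its generators form a compact subset of the hyperplane $\tr(EX)=1$.

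An \emph{embedded graph} $(G,U)$ consists of a simple graph $G$ on $[t]$ with edge set $\mathcal E\neq\emptyset$ and a matrix $U$ with rows $u_1,\dots,u_t\in\Delta^n$, not necessarily distinct. Put $\seg(G,U)=\bigcup_{\{i,j\}\in\mathcal E}[u_i,u_j]$. By \cite[Theorem~2]{GPS}, the SOCP approximation attached to $(G,U)$ is
\[
\SDD^G_+(U)=\cK(\seg(G,U)),
\]
and the reader may take this as its definition. Finite sets $\Sigma$ give the LP approximations.

\begin{definition}
The \emph{covering radius} and the \emph{facial covering radius} of $\Sigma$ are
\[
h(\Sigma):=\max_{x\in\Delta^n}\dist(x,\Sigma),\qquad
\rho(\Sigma):=\sup_{x\in\Delta^n}\min\{\|x-v\|:\ v\in\Sigma,\ \supp v\subseteq\supp x\}.
\]
For $\Sigma=\seg(G,U)$ we write $h(G,U)$ and $\rho(G,U)$.
\end{definition}

Clearly $h\le\rho$. The hypothesis of \cite[Theorem~5]{GPS} is $h\to0$. To see the role of $\rho$, consider the standard quadratic program
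\begin{equation}\label{SQP}
\min\{\tr(QX):\ \tr(EX)=1,\ X\in\CP^n\}=\min_{x\in\Delta^n}x^TQx,
\end{equation}
which is strictly feasible and satisfies {\bf A}1--{\bf A}3. Replacing $\CP^n$ by $\cK(\Sigma)$ raises its value by
\[
\gap(Q,\Sigma):=\min_{v\in\Sigma}v^TQv-\min_{x\in\Delta^n}x^TQx.
\]
We measure $Q$ by its curvature along the simplex,
\[
\kappa(Q):=\max\{z^TQz:\ \one^Tz=0,\ \|z\|\le1\}\le\|Q\|_F.
\]
For $x\in\Delta^n$, let $Q_x:=(I-x\one^T)^T(I-x\one^T)$. Then $v^TQ_xv=\|v-x\|^2$ on $\Delta^n$, so
\begin{equation}\label{Qx}
\kappa(Q_x)=1,\qquad \gap(Q_x,\Sigma)=\dist(x,\Sigma)^2.
\end{equation}

\begin{proposition}\label{prop:exact}
Let $\Sigma\subseteq\Delta^n$ be nonempty and compact.
\begin{enumerate}[{\rm (i)}]
\item If $\rho(\Sigma)<\infty$, then for every $Q\in\cS^n$ and every face $\Delta_J$,
\[
\min_{v\in\Sigma\cap\Delta_J}v^TQv\le\min_{x\in\Delta_J}x^TQx+\kappa(Q)\rho(\Sigma)^2 .
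\]
\item $\sup\{\gap(Q,\Sigma):\ \kappa(Q)\le1\}=\rho(\Sigma)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $x$ be a minimizer on $\Delta_J$, and take $v\in\Sigma$ with $\supp v\subseteq\supp x$ and $\|v-x\|\le\rho(\Sigma)$. The point $x+\lambda(v-x)$ lies in $\Delta_J$ for all small $\lambda$ of either sign, so $x^TQ(v-x)=0$. Hence $v^TQv-x^TQx=(v-x)^TQ(v-x)\le\kappa(Q)\rho(\Sigma)^2$.

In (ii), the inequality $\le$ follows from (i). For the converse, fix $x\in\Delta^n$, let $J=\supp x$, and let $c$ be the indicator vector of $[n]\setminus J$. For $\lambda\ge0$, the matrix $Q=Q_x+\frac\lambda2(c\one^T+\one c^T)$ has $\kappa(Q)=1$ and
\[
\gap(Q,\Sigma)=\min_{v\in\Sigma}\big(\|v-x\|^2+\lambda c^Tv\big).
\]
By compactness, this tends to $\min_{v\in\Sigma\cap\Delta_J}\|v-x\|^2$ as $\lambda\to\infty$. Now take the supremum over $x$.
\end{proof}

\section{Error bounds for the inner approximation schemes}\label{sec:error}

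We now turn to the general approximating problem
\begin{equation}\label{PS}
v_p(\Sigma):=\inf\{\tr(CX):\ \tr(A_iX)=b_i,\ i=1,\dots,m,\ \ X\in\cK(\Sigma)\},
\end{equation}
and write $v_p(G,U)$ when $\Sigma=\seg(G,U)$. A \emph{coordinate subspace} of $\cS^n$ consists of all matrices that vanish in a prescribed set of positions.

\begin{definition}\label{def:slater}
Problem \eqref{P} is \emph{strictly feasible on a pattern} if there are a coordinate subspace $L$ containing its feasible set, a feasible $\bar X$ and a number $\bar r>0$ such that $\bar X+Z\in\CP^n$ for all $Z\in L$ with $\|Z\|_F\le\bar r$.
\end{definition}

Strict feasibility is the case $L=\cS^n$. The next example shows that the extension is a proper one.

\begin{example}
The stability number of a graph $H$ is the maximum of $\tr(EX)$ over $X\in\CP^n$ with $\tr X=1$ and $x_{ij}=0$ on the edges of $H$ \cite{dKP02}. If $H$ has an edge, this problem is not strictly feasible. Moreover, \eqref{PS} is then infeasible whenever $\Sigma$ avoids the relative boundary of $\Delta^n$, however small $h(\Sigma)$ is. But the problem is strictly feasible on a pattern. Indeed, the matrices $e_ie_i^T$ and $(e_i+e_j)(e_i+e_j)^T$, with $\{i,j\}$ a non-edge, span the subspace $L$ defined by the edge constraints, so a multiple of their sum serves as $\bar X$.
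\end{example}

\begin{theorem}\label{thm:error}
Let $L,\bar X,\bar r$ be as in Definition~\ref{def:slater}, and let $\Sigma\subseteq\Delta^n$ be nonempty and compact. Put $\delta=\min\{\rho(\Sigma)^2,2h(\Sigma)\}$ if $L=\cS^n$, and $\delta=\rho(\Sigma)^2$ otherwise. If $\delta$ is finite and $4\delta\tr(E\bar X)\le\bar r$, then \eqref{PS} has an optimal solution and
\begin{equation}\label{errorbound}
0\le v_p(\Sigma)-v_p\le\frac{2\tr(EX^*)\,\big(\tr(C\bar X)-v_p\big)}{\bar r}\;\delta .
\end{equation}
\end{theorem}

\begin{proof}
Write $Y_L$ for the orthogonal projection of $Y\in\cS^n$ onto $L$. Let $y$ be feasible for the dual of \eqref{PS}. This means that $S=C-\sum_iy_iA_i$ satisfies $v^TSv\ge0$ on $\Sigma$. Put $\gamma=\delta\|S_L\|_F$. We first show that
\begin{equation}\label{shift}
\tr\big((S+\gamma E)X\big)\ge0\qquad\text{for all }X\in\CP^n\cap L .
\end{equation}
Such an $X$ is a positive combination of matrices $xx^T$ with $x\in\Delta^n$. These are entrywise nonnegative, so each of them lies in $L$. Fix one, and let $J=\supp x$. For $v\in\Delta_J$ we have $vv^T\in L$, and so $v^TSv=v^TS_Lv$. If $\delta=\rho(\Sigma)^2$, Proposition~\ref{prop:exact}(i) applied to $S_L$ gives $x^TSx\ge-\gamma$. If $\delta=2h(\Sigma)$ and $L=\cS^n$, take $v\in\Sigma$ nearest to $x$. Then $x^TSx=v^TSv+(x-v)^TS(x+v)\ge-\gamma$. This proves \eqref{shift}.

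Next, if $\tr(YX)\ge0$ on $\CP^n\cap L$, then testing against the matrices $\bar X+Z$ gives $\bar r\|Y_L\|_F\le\tr(Y\bar X)$. We apply this to $Y=S+\gamma E$ and to $Y=E$, and obtain
\[
\bar r\|S_L\|_F\le\bar r\|(S+\gamma E)_L\|_F+\gamma\bar r\|E_L\|_F\le\tr(S\bar X)+2\gamma\tr(E\bar X)\le\tr(S\bar X)+\frac{\bar r}2\|S_L\|_F .
\]
Since $\tr(S\bar X)=\tr(C\bar X)-b^Ty$, it follows that
\begin{equation}\label{Sbound}
\|S_L\|_F\le\frac2{\bar r}\big(\tr(C\bar X)-b^Ty\big).
\end{equation}
In particular, the dual of \eqref{PS} is bounded above. It is strictly feasible by {\bf A}3, as $\CoP^n\subseteq\cK(\Sigma)^*$. Hence \eqref{PS} has an optimal solution, and $v_p(\Sigma)$ is the supremum of $b^Ty$ over the dual feasible $y$.

Finally, \eqref{shift} with $X=X^*$ gives $b^Ty-v_p=-\tr(SX^*)\le\delta\|S_L\|_F\tr(EX^*)$. If $b^Ty\ge v_p$, then \eqref{Sbound} shows that $b^Ty-v_p$ is at most the right side of \eqref{errorbound}. If $b^Ty<v_p$, this is trivial. Taking the supremum proves the upper bound, and the lower bound follows from $\cK(\Sigma)\subseteq\CP^n$.
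\end{proof}

One cannot replace $h$ by $h^2$ here. If $h(\Sigma)\le\epsilon<1$, then $(1-\epsilon)\Sigma+\epsilon\one/n$ has covering radius at most $2\epsilon$, and its gap for the objective $x_1=x_1\one^Tx$ is at least $\epsilon/n$.

We now recover \cite[Theorem~5]{GPS} without nestedness, together with a converse and an extension.

\begin{corollary}\label{cor:conv}
Let $\{(G^k,U^k)\}$ be any sequence of embedded graphs.
\begin{enumerate}[{\rm (i)}]
\item $v_p(G^k,U^k)\to v_p$ for all strictly feasible problems if and only if $h(G^k,U^k)\to0$.
\item $v_p(G^k,U^k)\to v_p$ for all problems that are strictly feasible on a pattern if and only if $\rho(G^k,U^k)\to0$.
\end{enumerate}
When the condition in {\rm (i)} or {\rm (ii)} holds, for each problem in the corresponding class the solution sets of \eqref{PS} are nonempty and uniformly bounded for large $k$, and all accumulation points of solutions solve \eqref{P}.
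\end{corollary}

\begin{proof}
Sufficiency and the existence of solutions $X^k$ follow from Theorem~\ref{thm:error}. By {\bf A}3 there is $\epsilon>0$ with $\tr((C-\sum_i\bar y_iA_i)X)\ge\epsilon\|X\|_F$ on $\CP^n$. So $\epsilon\|X^k\|_F\le v_p(G^k,U^k)-b^T\bar y$, as in \cite{GPS}. Accumulation points are feasible and have value $v_p$.

For necessity, let $\Sigma_k=\seg(G^k,U^k)$. If $\rho(\Sigma_k)\not\to0$, compactness gives a face $\Delta_J$, a point $x\in\Delta_J$ and $\eta>0$ such that $\dist(x,\Sigma_k\cap\Delta_J)\ge\eta$ for infinitely many $k$. If $h(\Sigma_k)\not\to0$, the same holds with $J=[n]$. Take \eqref{SQP} with $Q=Q_x$, and add the constraints $e_i^TXe_i=0$ for $i\notin J$. This problem satisfies {\bf A}1--{\bf A}3 and is strictly feasible on the pattern $J\times J$. Its value is $0$, while $v_p(\Sigma_k)\ge\eta^2$ infinitely often.
\end{proof}

\section{Optimal embedded graphs}\label{sec:graphs}

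Let $h_n(t,N)$ and $\rho_n(t,N)$ be the infima of $h(G,U)$ and $\rho(G,U)$ over the graphs embedded in $\Delta^n$ with at most $t$ vertices and at most $N$ edges. The first is the subject of the covering problem in \cite{GPS}. The square of the second is the best worst-case error, by Proposition~\ref{prop:exact}(ii). We prove upper and lower bounds in the next three subsections, and combine them in Theorem~\ref{thm:radii}.

\subsection{A volume bound and an explicit construction}

It costs nothing at this stage to allow larger blocks. For $1\le\ell<n$, an \emph{$\ell$-cell} is the convex hull of at most $\ell$ points of $\Delta^n$. If $\Sigma$ is a union of $N$ such cells, then $\cK(\Sigma)$ is a sum of $N$ linear images of $\CP^\ell$. The cases $\ell=1,2$ are the LP and SOCP schemes, and $\ell=3,4$ are the variants with small doubly nonnegative blocks suggested in \cite[Section~2]{GPS}. Let $\mu$ be the uniform probability measure on $\Delta^n$.

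\begin{lemma}\label{lem:vol}
If $\Sigma$ is a union of $N$ $\ell$-cells and $\eta>0$, then
\[
\mu\{x:\dist(x,\Sigma)\le\eta\}\le N\,\frac{(n-1)!}{\sqrt n}\,2^{(\ell-1)/2}\,\omega_{n-\ell}\,\eta^{n-\ell}.
\]
For $\ell=2$, the right side is at most $4nN(\eta^2/c_n)^{d/2}$. In particular, every graph with at most $N$ edges has $h(G,U)^2\ge c_n(4nN)^{-2/d}$.
\end{lemma}

\begin{proof}
Each cell lies in an $(\ell-1)$-dimensional affine subspace of the affine hull of $\Delta^n$. The sections of $\Delta^n$ parallel to this subspace have diameter at most $\sqrt2$, and hence volume at most $2^{(\ell-1)/2}$. Integrate over a ball of radius $\eta$ in the $n-\ell$ orthogonal directions, and divide by $\vol\Delta^n=\sqrt n/(n-1)!$. For $\ell=2$, use \eqref{ball}, the bound $(n-1)!\le n\,\ee\sqrt d\,(d/\ee)^d$, and $\sqrt2\,\ee<4$. The last assertion is the case $\eta=h(G,U)$.
\end{proof}

There are at most $t^\ell$ cells spanned by $t$ points. The following rational points make this count tight in order.

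\begin{proposition}\label{prop:explicit}
Let $1\le\ell<n$ and $q\ge1$ be integers. Let $V$ consist of the normalizations of the vectors
\[
e_i+q^{-p}a,\qquad J\subseteq[n],\quad |J|=\ell,\quad i\in J,\quad p\in[\ell],\quad a\in\{0,\dots,q\}^{[n]\setminus J},
\]
where $a$ is extended by zeros. Then $|V|\le\ell^2\binom n\ell(q+1)^{n-\ell}$, and the union $\Sigma$ of the $\ell$-cells spanned by $V$ has $\rho(\Sigma)\le\sqrt2\,(n-\ell)\,q^{-\ell}$.
\end{proposition}

\begin{proof}
The count is clear. Given $x\in\Delta^n$, let $x_{i_1}\le\dots\le x_{i_\ell}$ be its $\ell$ largest entries, and let $z^0$ be $x$ with these entries set to zero. For $p=1,\dots,\ell$, define
\[
a^p=\lfloor q^pz^{p-1}/x_{i_p}\rfloor,\qquad z^p=z^{p-1}-x_{i_p}q^{-p}a^p,
\]
with $a^p=0$ if $x_{i_p}=0$. By induction, the entries of $z^{p-1}$ lie in $[0,x_{i_p}q^{1-p}]$, those of $a^p$ in $\{0,\dots,q\}$, and those of $z^p$ in $[0,x_{i_p}q^{-p}]$. The induction step uses $x_{i_p}\le x_{i_{p+1}}$. Now
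\[
x-z^\ell=\sum_{p=1}^\ell x_{i_p}(e_{i_p}+q^{-p}a^p),
\]
so the normalization $v$ of this vector lies in $\Sigma$, and $\supp v\subseteq\supp x$. With $\gamma=\one^Tz^\ell\le(n-\ell)q^{-\ell}$, we have $x-v=z^\ell-\gamma v$. This is a difference of two nonnegative vectors with sum $\gamma$, so its norm is at most $\sqrt2\gamma$.
\end{proof}

\begin{corollary}\label{cor:cells}
Fix $1\le\ell<n$, and let $s=\min\{N,t^\ell\}$ be sufficiently large. Over unions of at most $N$ $\ell$-cells spanned by at most $t$ points, the infima of $h^2$ and of $\rho^2$ are both $\asymp s^{-2/(n-\ell)}$, with constants depending on $n$.
\end{corollary}

\begin{proof}
There are at most $s$ cells, so Lemma~\ref{lem:vol} gives the lower bound. For the upper bound, take the largest $q$ with $\ell^2\binom n\ell(q+1)^{n-\ell}\le s^{1/\ell}$ in Proposition~\ref{prop:explicit}.
\end{proof}

For example, when $n=5$ the best error with $t$ points has order $t^{-1/2}$ for LP, $t^{-4/3}$ for SOCP, and $t^{-3}$ and $t^{-8}$ for blocks of order three and four.

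\subsection{A refinement with the sharp constant}

We return to graphs. The bound on $\rho$ in Proposition~\ref{prop:explicit} exceeds the volume bound by a power of $n$. To remove this loss, we replace the fine grid by an economical covering. We use the theorem of Rogers and Zong \cite{RZ97}: for convex bodies $P,H\subseteq\R^j$, at most $\vartheta(H)\vol(P-H)/\vol H$ translates of $H$ are needed to cover $P$. Here $\vartheta(H)$ is the translative covering density of $H$. We only need the estimate $\vartheta(H)\le7j^2$, a weak form of Rogers' bound \cite{Rog57}. Put
\[
\varphi(M):=M\exp(3M^{-2/3}),\qquad \|w\|_*^2:=\|w\|^2+(\one^Tw)^2 .
\]

\begin{lemma}\label{lem:net}
Let $D,\zeta>0$, $M\ge1$, $\eta=\frac DM\sqrt{d/(2\pi\ee)}$, and $P=\{w\in[0,D]^d:\one^Tw\le\zeta\}$. There is $W\subseteq P$ with $|W|\le21n^3\varphi(M)^d$ such that every $w\in P$ has a $w'\in W$ with $\supp w'\subseteq\supp w$ and $\|w-w'\|_*\le\eta$.
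\end{lemma}

\begin{proof}
Fix $J\subseteq[d]$ with $j=|J|\ge1$, and let $P_J=P\cap\R^J$. The ellipsoid $H=\{w\in\R^J:\|w\|_*\le\eta\}$ is contained in $\eta B^j$. Since $\det(I+\one\one^T)=j+1$, \eqref{ball} gives
\[
\vol H=\frac{\omega_j\eta^j}{\sqrt{j+1}}\ge\frac1{3n}\Big(\eta\sqrt{2\pi\ee/d}\Big)^j .
\]
For any $\lambda>0$,
\[
\vol(P_J-H)\le\int_{\R^J}\exp\big(\lambda\eta^2-\lambda\dist(w,[0,D]^J)^2\big)\,dw=\ee^{\lambda\eta^2}\big(D+\sqrt{\pi/\lambda}\big)^j .
\]
Choose $\lambda=dM^{-2/3}/(2\eta^2)$. Then $P_J$ is covered by at most
\[
21n^3\exp\big(\tfrac d2M^{-2/3}\big)\,(M+M^{1/3})^j
\]
translates of $H$. Replace each center by its projection onto $P_J$ in the inner product norm $\|\cdot\|_*$. This does not increase its distance to any point of $P_J$. Let $W$ consist of $0$ and all these centers. Summing over $J$ gives
\[
|W|\le21n^3\exp\big(\tfrac d2M^{-2/3}\big)(1+M+M^{1/3})^d\le21n^3\varphi(M)^d,
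\]
because $1+M+M^{1/3}\le M(1+2M^{-2/3})$. For a given $w\ne0$, use the centers that belong to $J=\supp w$.
\end{proof}

\begin{proposition}\label{prop:sharp}
For every real $M\ge1$, there is an embedded complete graph with at most $n^{10}\varphi(M)^d$ vertices and
\[
\rho(G,U)\le(1+1/n)^2\sqrt{c_n}\,M^{-2}.
\]
\end{proposition}

\begin{proof}
Set
\[
\theta=1+\frac1n,\qquad \tau=\frac{\ee\theta}{dM},\qquad D=\theta\tau,\qquad \Gamma=\Big\{\frac1{n^2},\frac2{n^2},\dots,1\Big\}.
\]
With this $D$, the radius in Lemma~\ref{lem:net} is $\eta=\theta^2\sqrt{c_n}M^{-2}$.

We first describe the vertices. For each ordered pair $i\ne j$, identify $\R^d$ with the vectors in $\R^n$ that vanish at $i$ and $j$, and take the following points.
\begin{itemize}
\item \emph{Coarse vertices}: the normalizations of $\xi e_j+a$, where $\xi\in\Gamma$, $a\in\tau\Z^d_+$ and $\one^Ta\le\theta$.
\item \emph{Fine vertices}: the points $f_\zeta(w):=e_i+\big(w-(\one^Tw)e_i\big)/\zeta$, where $\zeta\in\Gamma$ and $w\in W_\zeta$. Here $W_\zeta\subseteq P_\zeta$ are the sets of Lemma~\ref{lem:net}.
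\end{itemize}
Note that $f_\zeta$ maps $P_\zeta$ into $\Delta^n$, and that $\|f_\zeta(w)-f_\zeta(w')\|=\|w-w'\|_*/\zeta$.

The cubes $a+[0,\tau)^d$ are disjoint and lie in $\{z\ge0:\one^Tz\le\theta+d\tau\}$. So the number of choices of $a$ is at most
\[
\frac{(\theta/\tau+d)^d}{d!}\le(M+\ee)^d\le\varphi(M)^d .
\]
The total number of vertices is therefore at most $n^4(1+21n^3)\varphi(M)^d\le n^{10}\varphi(M)^d$.

Now let $x\in\Delta^n$. Write $x=x_ie_i+x_je_j+z$, where $x_i$ is the largest entry, $x_j$ is the second largest, and $z\in\R^d$. We first choose the coarse vertex. Take $\xi\in\Gamma$ with $x_j\le\xi\le x_j+n^{-2}$, and put $\alpha=x_j/\xi\le1$. If $x_j=0$, then $z=0$ and we take $a=0$. Otherwise we take $a=\tau\lfloor z/(\alpha\tau)\rfloor$. This is admissible: the entries of $z$ are at most $x_j$, so
\[
\one^Ta\le\frac{\one^Tz}\alpha=\one^Tz+(\xi-x_j)\frac{\one^Tz}{x_j}\le1+\frac d{n^2}\le\theta .
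\]
In both cases, the remainder $w=z-\alpha a$ lies in $[0,\tau]^d$.

Next we choose the fine vertex. Let $\beta=x_i+\one^Tw\in[1/n,1]$, and take $\zeta\in\Gamma$ with $\beta\le\zeta\le\beta+n^{-2}\le\theta\beta$. Then $\tilde w=(\zeta/\beta)w$ belongs to $P_\zeta$, and $\beta f_\zeta(\tilde w)=x_ie_i+w$. Thus
\[
x=\alpha(\xi e_j+a)+\beta f_\zeta(\tilde w).
\]
Take $w'\in W_\zeta$ with $\supp w'\subseteq\supp\tilde w$ and $\|w'-\tilde w\|_*\le\eta$, and put
\[
v=\alpha(\xi e_j+a)+\beta f_\zeta(w').
\]
Then $\one^Tv=1$, and $v$ is a nonnegative combination of two vertices, so $v\in\seg(G,U)$. Since $x_i>0$, $\alpha\xi=x_j$ and $0\le\alpha a,\,w\le z$, we have $\supp v\subseteq\supp x$. Finally, $\|v-x\|\le(\beta/\zeta)\eta\le\eta$.
\end{proof}

\subsection{Graphs of subexponential size}

When the graph is small compared with $\ee^n$, sparsity takes the place of volume. For $k\ge1$, let $\Delta(n,k)=\{x\in\Delta^n:kx\in\Z^n\}$, and let $\Delta(n,0)=\emptyset$. The grid $\Delta(n,k)$ has $\binom{n+k-1}k\le n^k$ points, and at most $(2\ee n/k)^k$ points if $k\le n$. Part (i) below is Maurey's sampling argument \cite{Pis81}. Part (ii) uses the standard bound for sparse approximation \cite[Chapter~2]{FR13}.

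\begin{lemma}\label{lem:up}
Let $k,p,r$ be positive integers.
\begin{enumerate}[{\rm (i)}]
\item Some graph on the points $\Delta(n,\lceil k/2\rceil)\cup\Delta(n,\lfloor k/2\rfloor)$ has at most $n^k$ edges and $\rho^2\le1/k$. In particular, the complete graph on $\Delta(n,r)$ has $\rho^2\le1/(2r)$.
\item If $2r\le n$, some complete graph with at most $(pr+1)\big(\ee^2(p+1)n/r\big)^r$ vertices has $h\le(1+4/p)/\sqrt{8r}+1/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), each point of $\Delta(n,k)$ is an average of $k$ unit vectors. Splitting these into two groups shows that the point is a vertex or lies between two vertices. For each such point, keep one edge that contains it. Given $x$, let $v$ be the average of $k$ independent random vectors, each equal to $e_i$ with probability $x_i$. Then $\supp v\subseteq\supp x$ and $\mathbb E\|v-x\|^2=(1-\|x\|^2)/k\le1/k$.

For (ii), let $W$ be the set of $w\in\frac1{pr}\Z^n_+$ with $\one^Tw\le1$ and $|\supp w|\le r$. Then $|W|\le\binom nr\binom{pr+r}r\le(\ee^2(p+1)n/r)^r$. As vertices, take the normalizations of the nonzero vectors $w+\gamma\one/n$ with $w\in W$ and $\gamma\in\frac1{pr}\Z\cap[0,1]$. Given $x$, round its $2r$ largest entries down to multiples of $1/(pr)$, and set the others to zero. The result is $w+w'$ with $w,w'\in W$. With $\gamma=1-\one^T(w+w')$, the point $w+w'+\gamma\one/n$ lies on an edge. If $\alpha$ is the smallest of the $2r$ selected entries of $x$, the discarded entries have squared norm at most $\alpha(1-2r\alpha)\le1/(8r)$. The rounding error has norm at most $\sqrt{2r}/(pr)$, and $\|\gamma\one/n\|\le1/\sqrt n$.
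\end{proof}

\begin{lemma}\label{lem:low}
Let $(G,U)$ have at most $t$ vertices and at most $N$ edges, and let $k\ge1$ be an integer.
\begin{enumerate}[{\rm (i)}]
\item Let $K\in[n]$. If $3N(K/n)^{k+1}<1$ or $t(K/n)^{\lfloor k/2\rfloor+1}<1$, then $\rho(G,U)^2\ge1/k-1/K$.
\item If $0<\eta<1$ and $N\big(16k/(\eta n)\big)^k<1$, then $h(G,U)^2\ge(1-\eta)^2/(4k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a uniformly random $K$-subset $J$ of $[n]$ contains a given $j$-set with probability at most $(K/n)^j$. The points of an edge have at most three different supports. So, under the first hypothesis, there is a $J$ for which all points of $\seg(G,U)\cap\Delta_J$ have at most $k$ nonzero entries. Under the second, there is a $J$ for which all vertices in $\Delta_J$ have at most $\lfloor k/2\rfloor$ nonzero entries. The same conclusion follows, because an edge with a relative interior point in the face $\Delta_J$ has both endpoints there. If $x$ is the barycenter of $\Delta_J$, every $v\in\seg(G,U)\cap\Delta_J$ now satisfies $\|v-x\|^2=\|v\|^2-1/K\ge1/k-1/K$.

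For (ii), the hypothesis implies $2k<n$. Call an index \emph{heavy} for an edge if one of the endpoints exceeds $\eta/(2k)$ there. An edge has at most $4k/\eta$ heavy indices. A random $2k$-subset contains at least $k$ of them with probability at most $\binom{2k}k(4k/(\eta n))^k\le(16k/(\eta n))^k$. Hence some $2k$-subset $J$ contains fewer than $k$ heavy indices of each edge. Every $v\in\seg(G,U)$ then has at least $k$ entries in $J$ that are at most $\eta/(2k)$. Its squared distance to the barycenter of $\Delta_J$ is at least $k(1-\eta)^2/(2k)^2$.
\end{proof}

\subsection{The optimal radii}

We can now state the solution of the two covering problems.

\begin{theorem}\label{thm:radii}
Let $t,N\ge n\ge3$ be integers, let $s=\min\{N,t^2\}$, and write $h_n=h_n(t,N)$ and $\rho_n=\rho_n(t,N)$. All constants implied in {\rm (i)} and {\rm (ii)} are absolute.
\begin{enumerate}[{\rm (i)}]
\item We have
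\[
h_n^2\asymp\rho_n^2\asymp
\begin{cases}
\dfrac{\log(2n/\log s)}{\log s}&\text{if }s\le\ee^n,\\[2ex]
\dfrac1n\,s^{-2/(n-2)}&\text{if }s\ge\ee^n .
\end{cases}
\]
\item If $s\ge\ee^n$, then both $h_n^2$ and $\rho_n^2$ are of the form
\[
\frac{\ee}{2\pi n}\,s^{-2/(n-2)}\exp\Big(O\Big(\frac{\log n}n+s^{-1/(3n)}\Big)\Big).
\]
\item If $n\to\infty$, $\log s/\log n\to\infty$ and $\log s/n\to0$, then
\[
\rho_n^2\sim4h_n^2\sim\frac{\log(n/\log s)}{\log s}.
\]
\item If $t=\lfloor n^\alpha\rfloor$ and $N=\lfloor n^\beta\rfloor$ for fixed reals $\alpha,\beta\ge1$, then
\[
\lim_{n\to\infty}\rho_n^2=\frac1{\min\{2\lfloor\alpha\rfloor,\lfloor\beta\rfloor\}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every admissible graph has at most $s$ edges, and every complete graph with at most $\sqrt s$ vertices is admissible. Lemma~\ref{lem:vol} and Lemma~\ref{lem:up}(i) with $k=1$ give
\begin{equation}\label{basic}
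c_n(4ns)^{-2/d}\le h_n^2\le\rho_n^2\le1 .
\end{equation}
Put $\sigma=\log s$ and $u=\log(n/\sigma)$. Since $s\ge n$, we have $u\le\log n\le\sigma$. We shall also use that, for real $r_0\in(0,n]$,
\begin{equation}\label{grid}
r_0\log(2\ee n/r_0)\le\sigma/2\quad\Longrightarrow\quad\rho_n^2\le\frac1{\max\{1,2\lfloor r_0\rfloor\}}\le\frac1{r_0}.
\end{equation}
For $r_0<1$ this is \eqref{basic}. For $r_0\ge1$ it follows from Lemma~\ref{lem:up}(i) with $r=\lfloor r_0\rfloor$, as $r\log(2\ee n/r)$ increases on $(0,n]$. We prove (i) and (ii) in three ranges.

\emph{The range $\sigma\ge30n$.} Let $T=s^{1/(2d)}n^{-10/d}$. Since $n^{1/d}\le3$, we have $T\ge\ee^{15}3^{-10}>\varphi(1)$. So $\varphi(M)=T$ for some $M\ge1$. Then $M\ge\ee^{-3}T\ge\ee^{-14}s^{1/(2d)}$ and $M^{-4}=T^{-4}\exp(12M^{-2/3})$. As $(1+1/n)^4\le n^{4/d}$, Proposition~\ref{prop:sharp} gives a complete graph with at most $\sqrt s$ vertices and
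\begin{equation}\label{large}
\rho(G,U)^2\le c_n\,n^{44/d}\,s^{-2/d}\exp\big(O(s^{-1/(3d)})\big).
\end{equation}
Together with \eqref{basic}, this proves (i) and (ii) in this range.

\emph{The range $\ee^{-20}n<\sigma<30n$.} Here both claims amount to $h_n^2\asymp\rho_n^2\asymp1/n$. The lower bound is \eqref{basic}. For the upper bound, apply \eqref{grid} with $r_0=cn$, where $c\in(0,1)$ is an absolute constant with $2c\log(2\ee/c)\le\ee^{-20}$.

\emph{The range $u\ge20$.} Put $u_\pm=u\pm2\log u$, so that $0.7u\le u_-\le u_+\le1.3u$. For $r_0=\sigma/(2u_+)$ we have $\log(2\ee n/r_0)=u+\log(4\ee u_+)\le u_+$, and so \eqref{grid} applies. For the lower bound, take $\eta=1/u$ and $k=\lceil\sigma/u_-\rceil\le\sigma$. Then $16k/(\eta n)\le16u\ee^{-u}<\ee^{-u_-}$, so Lemma~\ref{lem:low}(ii) applies to all graphs with at most $s$ edges. Therefore
\begin{equation}\label{small}
\frac{(1-1/u)^2}{4\lceil\sigma/u_-\rceil}\le h_n^2\le\rho_n^2\le\frac1{\max\{1,2\lfloor\sigma/(2u_+)\rfloor\}} .
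\end{equation}
Since $\sigma\ge u$, both ends are $\asymp u/\sigma$. This completes the proof of (i) and (ii).

In (iii), we have $u\to\infty$ and $\sigma/u\to\infty$. So \eqref{small} gives $4h_n^2\ge(1-o(1))u/\sigma$ and $\rho_n^2\le(1+o(1))u/\sigma$. For $k=\lceil\sigma/u\rceil$ and $K=\lfloor\sigma\rfloor$, we have $3s(K/n)^{k+1}\le3\ee^{-u}<1$. Lemma~\ref{lem:low}(i) then gives $\rho_n^2\ge1/k-1/K\sim u/\sigma$. To bound $h_n$ from above, fix $p$ and $\epsilon\in(0,1)$, and let $r=\lfloor(1-\epsilon)\sigma/(2u)\rfloor$. Then $r\to\infty$, $r/n\to0$ and $\log(n/r)\sim u$. The graph of Lemma~\ref{lem:up}(ii) thus has at most $\exp((1+o(1))ru)\le\sqrt s$ vertices. It shows that
\[
4h_n^2\le\Big(\frac{(1+4/p)^2}{1-\epsilon}+o(1)\Big)\frac u\sigma .
\]
Now let $p\to\infty$ and $\epsilon\to0$.

In (iv), let $k=\min\{2\lfloor\alpha\rfloor,\lfloor\beta\rfloor\}$ and $r=\lceil k/2\rceil\le\lfloor\alpha\rfloor$. The graph of Lemma~\ref{lem:up}(i) has at most $n^k\le N$ edges. It has $n$ vertices if $r=1$, and $(1+o(1))n^r/r!$ vertices if $r\ge2$. So it is admissible for large $n$, and $\rho_n^2\le1/k$. Conversely, fix $K$. For large $n$, the first hypothesis of Lemma~\ref{lem:low}(i) holds if $k=\lfloor\beta\rfloor$, and the second holds if $k=2\lfloor\alpha\rfloor$. Hence $\liminf\rho_n^2\ge1/k-1/K$ for every $K$.
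\end{proof}

\section{An optimal uniform scheme}\label{sec:scheme}

It remains to arrange the graphs into one hierarchy, and to show that the lower bound persists when the instance is not allowed to change with the graph. Given points $u_1,u_2,\dots$ of $\Delta^n$, let $(K^t,U^t)$ be the complete graph on the first $t$ of them. For $t\ge n$, these graphs form a positively enlarging sequence in the sense of \cite{GPS}.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $c_n=\ee/(2\pi(n-2))$.
\begin{enumerate}[{\rm (i)}]
\item There is a sequence of points, depending only on $n$, such that
\[
v_p(K^t,U^t)-v_p=O\big(t^{-4/(n-2)}\big)\qquad(t\to\infty)
\]
for every problem \eqref{P} that is strictly feasible on a pattern. The conclusions of Corollary~\ref{cor:conv} on solutions also hold. For the standard quadratic program \eqref{SQP},
\[
\limsup_{t\to\infty}\,t^{4/(n-2)}\big(v_p(K^t,U^t)-v_p\big)\le\kappa(Q)\,c_n\,n^{50/(n-2)} .
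\]
\item Let $\{(G^k,U^k)\}$ be any sequence of embedded graphs, with $t_k$ vertices and $N_k\le t_k^2$ edges. For the program \eqref{SQP} with $Q=Q_x$, which has $\kappa(Q)=1$, put
\[
\Lambda(x):=\limsup_{k\to\infty}N_k^{2/(n-2)}\big(v_p(G^k,U^k)-v_p\big).
\]
Then $\Lambda(x)>0$ for almost every $x\in\Delta^n$. Moreover, $\Lambda(x)\ge c_n\,n^{-6/(n-2)}$ outside a set of $\mu$-measure at most $4/n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply \eqref{large} with $s=4^j$ for each sufficiently large $j$. Repeating points if necessary, we list the vertices of the resulting complete graph as a block of exactly $2^j$ points. Concatenate the blocks. If block $j$ is the last one contained in $u_1,\dots,u_t$, then $t<2^{j+2}$. Since $4^4\le n^6$, we obtain
\[
\limsup_{t\to\infty}t^{4/d}\rho(K^t,U^t)^2\le4^{4/d}c_nn^{44/d}\le c_nn^{50/d}.
\]
The claims now follow from Theorem~\ref{thm:error}, Corollary~\ref{cor:conv} and Proposition~\ref{prop:exact}(i).

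For (ii), fix $\lambda>0$ and let
\[
B_k=\big\{x\in\Delta^n:\ \dist(x,\seg(G^k,U^k))^2\le\lambda c_nN_k^{-2/d}\big\}.
\]
Lemma~\ref{lem:vol} gives $\mu(B_k)\le4n\lambda^{d/2}$. By \eqref{Qx}, a point with $\Lambda(x)<\lambda c_n$ lies in $B_k$ for all large $k$. Fatou's lemma therefore gives $\mu\{\Lambda<\lambda c_n\}\le4n\lambda^{d/2}$. Letting $\lambda\to0$ proves the first claim, and $\lambda=n^{-6/d}$ proves the second.
\end{proof}

The constants in (i) and (ii) differ by the factor $n^{56/(n-2)}=1+O(\log n/n)$, which we have not tried to optimize. The constant in (i) relies on Rogers' coverings, which are not explicit. Concatenating instead the rational point sets of Proposition~\ref{prop:explicit}, with $\ell=2$ and $q=1,2,4,\dots$, gives an explicit hierarchy with the same order of convergence.

We close with the scope of these results. Compared with the best LP scheme, the exponent in the number of points more than doubles, from $2/(n-1)$ to $4/(n-2)$. In the number of conic blocks it only rises from $2/(n-1)$ to $2/(n-2)$, and Theorem~\ref{thm:main}(ii) shows that no choice of graphs gains more. The lower bounds concern the cones $\cK(\Sigma)$ with $\Sigma$ chosen independently of the instance. They do not apply to problem-dependent schemes or to arbitrary extended formulations. Finally, we have not determined the exact leading constant for a fixed $n$, nor in the range where $\log s$ is proportional to $n$.

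\end{document}
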